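# When More Memory Hurts: Stability of Structural Regularization in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural regularization protects old tasks with a quadratic penalty built from a compressed Hessian. For two tasks with commuting covariances, storing more of the Hessian is known to help. We ask whether, over many tasks, the penalty can itself drive the model away from the solution. We answer this for noiseless linear regression with a shared solution, where unregularized training never increases the parameter error. Consider the rule that discounts the stored Hessian by $\beta$, adds each new Hessian with coefficient $\lambda$, and keeps the top $k$ eigenvectors. We show that its stability boundary is exactly $\lambda=2+2\sqrt{1-\beta}$. Beyond the boundary, the memory-statistics trade-off reverses. Without discounting, the worst-case average excess risk after $T$ tasks has order $T^{k(1-2/\lambda)}$ for every $k$ below the dimension. We also classify linear compressions. Under a nondegeneracy condition, a lossy linear summary of the accumulated Hessian is stable if and only if it stores a single number.

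## 1 Introduction

In continual learning (CL), tasks arrive one at a time and their data are discarded after training. The learner must fit each new task without losing the earlier ones. *Structural regularization* does this by penalizing movement in directions that past tasks marked as important (Kirkpatrick et al., 2017). Importance is recorded in a $d\times d$ matrix, which must be compressed for all but small models.

Li, Wu and Braverman (2025) quantified the cost of this compression. They study two regression tasks with commuting covariances and a penalty described by $k$ vectors. In their one-hot model, the excess risk improves with $k$ until it matches joint training. They call this a memory-statistics trade-off.

On a long task sequence, the importance matrix must also be updated. The usual update discounts the old matrix, adds a multiple of the new Hessian, and compresses the result. The multiple is a tuning parameter and is often large. For example, the neural network experiments of Li et al. (2025) combine truncation to the top eigenvectors with a moving average and a coefficient of $10^4$.

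This leads to a more basic question than efficiency: **when is the resulting recursion stable, and does more memory make it more or less stable?** Each step is nonexpansive in the norm of the current penalty, but that norm keeps changing. A penalty that overstates curvature can lock in an error along one direction. A later task that cannot remove this error may compensate with a much larger error along an unprotected direction. If memory is available, the new error is locked in as well.

**Contributions.** We study $T$ linear regression tasks with a common solution and arbitrary bounded covariances.

- We find the exact stability boundary of top-$k$ regularization. Below it, the parameter error never exceeds its initial value. Above it, we determine the worst-case exponential growth rate (Theorem 1).
- Above the boundary and without discounting, we prove matching upper and lower bounds on the excess risk. Each additional stored vector multiplies the worst case by order $T^{1-2/\lambda}$ (Theorem 2).
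- We determine which lossy linear summaries of the Hessian are stable. The answer does not depend on the coefficient. With discounting, two tasks in i.i.d. order already cause almost sure exponential divergence (Theorem 3).

The proofs are in Appendices A and B.

## 2 Related Works

**CL practice.** Elastic weight consolidation (EWC) stores a diagonal importance matrix (Kirkpatrick et al., 2017). Online variants aggregate it with a discount or a moving average (Schwarz et al., 2018; Chaudhry et al., 2018). Li et al. (2021) replace the diagonal with a random sketch.

**CL theory.** The closest work is Li et al. (2025), whose low-rank regularizer we run for many tasks. Their commutativity assumption rules out the effects studied here (Remark 2), so our results are consistent with their analysis. Zhao et al. (2024) show that the accumulated Hessian attains the oracle rate over many tasks. They also analyze approximate weights that commute with the data. Heckel (2022) proves that EWC can forget, gives guarantees for sketches, and observes that approximation errors compound across tasks.

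Unregularized and isotropically regularized CL have a detailed theory (Evron et al., 2022; Levinstein et al., 2025; Karpel et al., 2026). On noiseless tasks with a common solution, those updates are nonexpansive, so stability is automatic. Schliserman et al. (2026) exhibit non-convergence for nonlinear models, whereas our model is linear. Dagan et al. (2019) and Chen et al. (2022) prove memory lower bounds for all algorithms. Such bounds cannot yield divergence, since the zero predictor has bounded error.

**Adaptive control and variable metrics.** Peng and Vidal (2025) survey the links between CL and adaptive filtering. Without truncation or an isotropic term, our recursion is the classical parameter adaptation algorithm. For that algorithm, $\lambda<2$ is a standard sufficient condition for stability (Landau et al., 2011, Chapter 3). Our upper bounds refine its quadratic Lyapunov argument and use a determinant potential in the spirit of Lai and Wei (1982). We are not aware of earlier work giving the exact boundary or the dependence on rank.

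The stable case of Theorem 3(a) uses the familiar principle that summable changes of metric are harmless (Combettes and Vũ, 2013). The use of a rare task in Theorem 3(b) echoes the counterexample to Adam of Reddi et al. (2018), although our losses share a minimizer.

## 3 Problem Setup

**Linear regression under covariate shift.** Task $t$ has a design $X_t\in\mathbb R^{n\times d}$, labels $y_t$, and covariance $G_t=X_t^\top X_t/n$.

**Assumption 1 (Shared solution).** For every $t$, we have $y_t=X_tw^*$ and $\operatorname{tr}G_t\le1$.

We identify a task with its covariance. Any positive semidefinite (PSD) matrix of trace at most one is allowed, including zero.

**Structural regularization.** Fix $\gamma>0$ and start from $w_0=0$ and $S_0=0$. The learner computes
$$
w_t=\arg\min_w\ \tfrac1n\|y_t-X_tw\|^2+\|w-w_{t-1}\|^2_{\Sigma_{t-1}},\qquad \Sigma_t=\gamma I+S_t. \tag{1}
$$
A *consolidation rule* specifies the PSD matrices $S_t$.

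**Top-$k$ consolidation.** Let $[A]_k$ keep the $k$ largest eigenvalues of $A$ and their eigenvectors, with ties broken arbitrarily. For $\lambda>0$ and $\beta\in[0,1]$, set
$$
S_t=[\beta S_{t-1}+\lambda G_t]_k. \tag{2}
$$
This rule stores $k$ vectors. It has several familiar special cases.

- With $T=2$ and $\gamma\to0$, it is the low-rank algorithm of Li et al. (2025).
- With $k=0$, it is isotropic regularization.
- With $k=d$ and $\beta=\lambda=1$, it is joint ridge regression.
- A moving average with parameter $\alpha$ and coefficient $\lambda_0$ has $\beta=1-\alpha$ and $\lambda=\alpha\lambda_0$.

**Evaluation metric.** Write $e_t=w_t-w^*$. The average excess risk is
$$
\Delta_T=\frac1T\sum_{t=1}^T\|e_T\|^2_{G_t}\le\|e_T\|^2.
$$
A rule is *stable* if there is a constant $C$ such that $\|e_T\|\le C\|w^*\|$ for all $T$, all $w^*$, and all task sequences.

**Remark 1 (Noise and random design).** Our rules do not use labels to form $S_t$. Independent mean-zero label noise therefore only adds a variance term, and all our lower bounds persist in expectation. The hard tasks in Theorems 1 and 2 have the form $aa^\top$. They are realized in random design, for every $n$, by inputs $\pm a$.

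**Remark 2 (Commuting tasks).** If all $G_t$ and $S_t$ are diagonal in one basis, each step multiplies each coordinate of the error by a number in $(0,1]$. The error then never grows.

**Notation.** We write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=x^\top Ax$. The values of positive constants $c,C$ may change between occurrences.

## 4 Main Results

### 4.1 The Stability Boundary

**Theorem 1.** Consider rule (2) with $d\ge2$ and $1\le k\le d$, and let
$$
\lambda_*=2+2\sqrt{1-\beta}.
$$

(a) If $\lambda\le\lambda_*$, then $\|e_T\|\le\|w^*\|$ for every $\gamma>0$ and every task sequence.

(b) If $\lambda>\lambda_*$, then $\rho:=\lambda^2/(4(\lambda-\beta))>1$ and
$$
\frac{\rho^{T-1}}9\le\sup\frac{\|e_T\|^2}{\|w^*\|^2}\le\rho^T,
$$
where the supremum is over $\gamma>0$, task sequences, and $w^*\ne0$.

(c) Suppose $\lambda>\lambda_*$ and $\beta<1$. For every sufficiently small fixed $\gamma$, there are a vector $w^*$ and a periodic task sequence for which $\Delta_T$ grows exponentially.

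The boundary does not depend on $k$ or $d$. In particular, storing the exact Hessian does not prevent divergence.

**Example 1 (Moving averages).** In the moving-average parametrization, the boundary is
$$
\lambda_0=\frac{2(1+\sqrt\alpha)}{\alpha}.
$$
It equals $4$ when only the last task is remembered, and $12$ when $\alpha=1/4$. These values refer to the normalization in (1).

**Randomized compression.** Part (a) uses only the inequality $S_t\preceq\beta S_{t-1}+\lambda G_t$. It remains true in mean square if this inequality holds in conditional expectation. It therefore covers the sketched regularizer of Li et al. (2021), for every sketch size.

### 4.2 The Reversed Memory-Statistics Trade-off

We now fix $\gamma$ and take $\beta=1$, so that $\lambda_*=2$. Let $B_k(T)$ be the supremum of $\Delta_T$ under rule (2), over all task sequences and all $\|w^*\|\le1$.

**Theorem 2.** Let $\beta=1$, $\lambda>2$, $\gamma>0$, and $\theta=1-2/\lambda$. There are constants $c,C>0$, depending only on $\lambda$ and $\gamma$, such that for all $1\le k<d$ and $T\ge Ck$,
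$$
\Big(\frac{cT}{k}\Big)^{\theta k}\le B_k(T)\le\Big(\frac{CT}{k}\Big)^{\theta k}.
$$
For $k=d$, the same bounds hold for $T\,B_d(T)$.

With no stored vectors, $B_0(T)\le1$. For $\lambda\le2$, Theorem 1 gives $B_k(T)\le1$ for all $k$. Once $\lambda$ exceeds $2$, the memory size sets the growth exponent. The lower bound uses each stored vector for one round of locking in an error and then transferring it to a new direction.

**Example 2.** For $\lambda=4$ and fixed $k<d$, the worst-case risk has order $T^{k/2}$. For any $\lambda>2$, if $k<d$ is a small constant fraction of $T$, the worst-case risk is $e^{\Theta(T)}$ even though $\gamma$ is fixed.

## 5 Linear Consolidation Rules

Top-$k$ truncation can be made stable by lowering $\lambda$. We next ask whether this is true of linear compressions. Let $\Phi$ be a linear map on symmetric matrices that preserves positive semidefiniteness, and set
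$$
S_t=\beta S_{t-1}+\Phi(G_t). \tag{3}
$$
This rule stores $\operatorname{rank}\Phi$ real numbers. It is *lossy* if $\operatorname{rank}\Phi<d(d+1)/2$. Examples include the diagonal, a block diagonal, and one average curvature per layer, each with an arbitrary positive coefficient.

**Theorem 3.** Consider rule (3) with $d\ge3$ and any $\gamma>0$.

(a) Suppose $\beta=1$, $\Phi$ is lossy, and $\Phi(I)\succ0$. The rule is stable if and only if $\operatorname{rank}\Phi=1$. If $\operatorname{rank}\Phi\ge2$, there are $w^*$, $\kappa>0$, and a sequence using only four distinct tasks such that $\Delta_T\ge T^\kappa$ for all large $T$.

(b) Suppose $\beta<1$, and $\Phi$ is not of the form $\Phi(G)=aG+\ell(G)I$ for a scalar $a$ and a linear functional $\ell$. There are $w^*$, $\kappa>0$, and a distribution on two tasks such that, under i.i.d. sampling, almost surely $\Delta_T\ge e^{\kappa T}$ for all large $T$.

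Part (a) leaves no intermediate memory size. A stable rule of this kind stores either one number or the entire Hessian.

The hypotheses are unchanged when $\Phi$ is multiplied by a positive constant, so no coefficient is small enough to restore stability. Truncation avoids the theorem because it is nonlinear, and sketching avoids it by using fresh randomness. Part (b) shows that, with discounting, the failure does not need an adversarial order.

## 6 Conclusions and Future Works

Whether stored curvature is safe depends on how it is consolidated. Low-rank rules are stable up to an explicit coefficient. Beyond it, in the undiscounted case, each stored vector raises the worst-case growth exponent by the same amount. Linear summaries of intermediate size are unstable at every coefficient.

These are worst-case results for exact minimization in linear models. They do not say how often the instability occurs in neural network training. Two mathematical questions also remain: the exact growth rate for fixed $\gamma$ and $k$ when $\beta<1$, and the stability region of the mixed rules $aG+\ell(G)I$.

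## A Proofs for Top-$k$ Consolidation

### A.1 Preliminaries

For a single step with task $G$, write $e,S,\Sigma$ for the state before the step, and use primes for the state after it. The optimality condition for (1) is
$$
Ge'=\Sigma(e-e'). \tag{4}
$$
Thus $e'=(\Sigma+G)^{-1}\Sigma e$. We call products of these matrices *transition matrices*. From (4),
$$
\|e'\|_\Sigma\le\|e\|_\Sigma,\qquad \|e\|\le(1+1/\gamma)\|e'\|. \tag{5}
$$

### A.2 Proof of Theorem 1

**Upper bounds.** Put
$$
\bar\lambda=\max(\lambda,\lambda_*),\qquad \bar\rho=\frac{\bar\lambda^2}{4(\bar\lambda-\beta)},\qquad \mu=\frac{\bar\lambda}{2\bar\rho}.
$$
The function $x^2/(4(x-\beta))$ equals $1$ at $\lambda_*$ and is strictly increasing for $x\ge\lambda_*$. Hence $\bar\rho=1$ in case (a), and $\bar\rho=\rho>1$ in case (b).

Define $W=\|e\|_S^2+\mu\gamma\|e\|^2$, and let $h=e-e'$. By (4),
$$
\|e'\|_G^2=\langle e',h\rangle_S+\gamma\langle e',h\rangle.
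$$
Using $S'\preceq\beta S+\bar\lambda G$ and expanding $e=e'+h$ gives
$$
\begin{aligned}
\bar\rho W-W'\ \ge\ &(\bar\rho-\beta)\|e'\|_S^2+(2\bar\rho-\bar\lambda)\langle e',h\rangle_S+\bar\rho\|h\|_S^2\\
&+\gamma\big[(\bar\rho-1)\mu\|e'\|^2+(2\bar\rho\mu-\bar\lambda)\langle e',h\rangle+\bar\rho\mu\|h\|^2\big].
\end{aligned}
$$
The first line is nonnegative because $(2\bar\rho-\bar\lambda)^2=4\bar\rho(\bar\rho-\beta)$. The second is nonnegative because $2\bar\rho\mu=\bar\lambda$. Therefore
$$
\mu\gamma\|e_T\|^2\le W_T\le\bar\rho^{\,T}W_0=\bar\rho^{\,T}\mu\gamma\|w^*\|^2.
$$
This proves (a) and the upper bound in (b). For a randomized rule, $e'$ is determined before $S'$ is drawn, so the same computation bounds the conditional expectation of $W'$.

**Lower bound in (b).** Fix orthonormal vectors $u,v$ and an integer $m\ge0$. Let
$$
z=1-2\beta/\lambda,\qquad q=\beta+\lambda z=\lambda-\beta.
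$$
Then $0<z\le1$, $q>1$, and $q/(1+z)^2=\rho$.

Starting from $S=0$, present $G_j=z\gamma q^{j-1}uu^\top$ for $j=1,\dots,m$. By induction, $S_j=s_juu^\top$ with $s_j=\gamma(q^j-\beta^j)$, where $\beta^0=1$. In particular, $\gamma+s_j\ge\gamma q^j$.

Each of these steps divides the $u$-coordinate of the error by at most $1+z$ and fixes the $v$-coordinate. Their transition matrix in the basis $(u,v)$ is thus $\operatorname{diag}(\phi,1)$, with $\phi\ge(1+z)^{-m}$.

Let $r=\sqrt{1+s_m/\gamma}\ge q^{m/2}$. Now present $aa^\top$ with $a=\sqrt\gamma\,(ru-v)$. Since $a^\top\Sigma_m^{-1}a=2$, the Sherman–Morrison formula gives the transition matrix of all $m+1$ tasks:
$$
\frac13\begin{pmatrix}2\phi&1/r\\ r\phi&2\end{pmatrix},\qquad r\phi\ge\rho^{m/2}. \tag{6}
$$
All these tasks have trace at most $3\gamma q^m$, so they are admissible when $\gamma\le q^{-m}/3$. Taking $e_0=u$ and $m=T-1$ proves (b).

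**Part (c).** Fix $m\ge1$ with $\rho^m\ge81$, and let $\gamma\le q^{-m}/3$. The matrix (6) has positive entries, and its lower-left entry is at least $3$.

Run the same $m+1$ tasks from a small initial $S$ supported on the plane spanned by $u,v$. The transition matrix is continuous in $S$ at $S=0$. Indeed, for $k\ge2$ nothing is truncated, and for $k=1$ the first $m$ truncations occur near nonzero rank-one matrices. So for small enough $S$, the entries stay positive and the lower-left entry is at least $2$.

We always have $\|S_t\|\le\lambda/(1-\beta)$. A fixed number $L$ of zero tasks therefore makes $S$ this small without changing the error.

Define one period to consist of the $m+1$ tasks, then $L$ zero tasks, then the same list with $u$ and $v$ exchanged. Start from $e_0=u$. After each half-period both coordinates are positive, and each full period multiplies the $u$-coordinate by at least $4$. By (5), the growth is also exponential at intermediate times. Finally, $T^{-1}\sum_{t\le T}G_t$ converges to a matrix that is positive definite on the plane. Hence $\Delta_T$ grows exponentially. ∎

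### A.3 Proof of Theorem 2: Upper Bound

Here we use the potential
$$
W=\|e\|_\Sigma^2+(\lambda-2)\gamma\|e\|^2.
$$
Let $p=\Sigma^{-1}Se'$, so that $e'-p=\gamma\Sigma^{-1}e'$. Substitute $e=e'+\Sigma^{-1}Ge'$ into $W$ and drop the nonnegative term that is quadratic in $\Sigma^{-1}Ge'$. Together with $S'\preceq S+\lambda G$, this gives
$$
\begin{aligned}
W'-W&\le(\lambda-2)\big(\|e'\|_G^2-2\langle e'-p,e'\rangle_G\big)\\
&=(\lambda-2)\big(\|p\|_G^2-\|e'-p\|_G^2\big)\le(\lambda-2)\|p\|_G^2.
\end{aligned}
$$
The vector $p$ lies in the range of $S$, so only the stored directions contribute.

Let $U\in\mathbb R^{d\times k}$ contain the top $k$ eigenvectors of $S$. Put
$$
\Lambda=U^\top\Sigma U,\qquad z=\|\Lambda^{-1/2}U^\top GU\Lambda^{-1/2}\|.
$$
Then $\|p\|_G^2\le z\|p\|_\Sigma^2$. Also $\|p\|_\Sigma^2\le\|e'\|_\Sigma^2\le\|e\|_\Sigma^2\le W$. Hence
$$
W'\le(1+\theta\lambda z)W. \tag{7}
$$

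Let $x_i$ and $x_i'$, for $i\le k$, be the top eigenvalues of $\Sigma$ and $\Sigma'$. The $x_i'$ are also the top eigenvalues of $\Sigma+\lambda G$. Thus $x_i'\ge x_i$, and $\sum_i(x_i'-x_i)=\operatorname{tr}S'-\operatorname{tr}S\le\lambda$.

Put $\xi=\sum_i\log(x_i'/x_i)$. By Cauchy interlacing,
$$
e^\xi\ge\frac{\det(\Lambda+\lambda U^\top GU)}{\det\Lambda}\ge1+\lambda z.
$$
Combining this with (7) and Hoeffding's lemma for a Bernoulli$(\theta)$ variable gives
$$
W'\le(1-\theta+\theta e^\xi)W\le e^{\theta\xi+\xi^2/8}\,W.
$$

For $x'\ge x>0$ we have $\log(x'/x)\le(x'-x)/\sqrt{xx'}$. By Cauchy–Schwarz,
$$
\xi^2\le\lambda\sum_i\Big(\frac1{x_i}-\frac1{x_i'}\Big).
$$
Summing over steps gives $\sum_t\xi_t^2\le k\lambda/\gamma$. Since $\operatorname{tr}S_T\le\lambda T$, the AM–GM inequality gives $\sum_t\xi_t\le k\log(1+\lambda T/(\gamma k))$. Therefore
$$
\|e_T\|^2\le\frac{W_T}{(\lambda-1)\gamma}\le e^{k\lambda/(8\gamma)}\Big(1+\frac{\lambda T}{\gamma k}\Big)^{\theta k}\|w^*\|^2.
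$$
This proves the bound for $k<d$. For $k=d$, we have $S_T=\lambda\sum_tG_t$, so $T\Delta_T\le W_T/\lambda$. ∎

### A.4 Proof of Theorem 2: Lower Bound

All constants in this subsection depend only on $\lambda$ and $\gamma$. The next lemma moves an error from a protected direction to an unprotected one and amplifies it.

**Lemma 4 (Transfer).** There are constants $\delta\in(0,1/\lambda]$, $c>0$, and $s_0$ with the following property. Let $u$ be a unit eigenvector of $S$ with eigenvalue $s\ge s_0$, and let $v$ be a unit vector in $\ker S$. Suppose all nonzero eigenvalues of $S$ exceed $1$, and put $y=|u^\top e|$.

Then there are $\lfloor\delta s\rfloor$ tasks that change $S$ only on $E=\operatorname{span}(u,v)$ and after which:

1. $S|_E$ has one eigenvalue at least $s$ and one eigenvalue at most $1$.
2. If $\hat v$ is a unit eigenvector of $S|_E$ for the smaller eigenvalue, then both $|v^\top e|$ and $|\hat v^\top e|$ are at least $c\sqrt s\,y$.

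*Proof.* Choose the signs of $u,v$ so that $u^\top e\ge0$ and $v^\top e\ge0$. Present $m=\lfloor\delta s\rfloor$ copies of $aa^\top$, where $a=(u-s^{-1/2}v)/\sqrt2$. Assume $s\ge\delta^{-2}$. The $O(\cdot)$ constants below do not depend on $\delta$ or $s$.

*The penalty changes little.* By induction, at every step, before and after truncation,
$$
S|_E\preceq suu^\top+m\lambda aa^\top,
$$
and the top eigenvalue of $S|_E$ is at least $s$. The smaller eigenvalue is at most $S_{vv}\le\delta\lambda/2<1$. It is therefore the only nonzero eigenvalue that truncation can remove, which closes the induction.

It follows that
$$
S_{vv}=O(\delta),\qquad S_{uu}=s(1+O(\delta)),\qquad |S_{uv}|\le\sqrt{S_{uu}S_{vv}}=O(\sqrt{\delta s}).
$$

*The error moves.* Use the coordinates $x=(\sqrt s\,u^\top e,\ v^\top e)$ on $E$. In these coordinates, the quadratic forms of the penalty and the task are
$$
\widetilde\Sigma=\operatorname{diag}(1,\gamma)+O(\sqrt\delta),\qquad
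\widetilde G=\frac1{2s}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
Each step multiplies $x$ by $(I+\widetilde\Sigma^{-1}\widetilde G)^{-1}$. The product of the $m$ steps is
$$
I-\frac\delta2\begin{pmatrix}1&-1\\-1/\gamma&1/\gamma\end{pmatrix}+O(\delta^{3/2}).
$$
The initial vector $x$ has nonnegative entries. For a small fixed $\delta$, the final vector $x'$ therefore satisfies
$$
x_2'\ge\frac{\delta}{4\gamma}\|x\|,\qquad |x_1'|\le2\|x\|.
$$
Since $\|x\|\ge\sqrt s\,y$, this proves the bound for $v$.

The bounds on the entries of $S|_E$ give $|\hat v^\top u|=O(s^{-1/2})$. For large $s$, we conclude that
$$
|\hat v^\top e|\ge\frac{x_2'}2-\frac{|x_1'|}{\sqrt s}\ge\frac{\delta}{16\gamma}\|x\|.\qquad\blacksquare
$$

**The task sequence.** Let $N=\lfloor T/(6k)\rfloor$, which exceeds any required constant when $T\ge Ck$. We run $k$ rounds.

At the start of round $j$, the matrix $S$ has $j-1$ eigenvalues at least $\lambda N$. It also has an *active* unit eigenvector $u$ with eigenvalue at most $1$, and all its other eigenvalues are zero. In round 1, take $e_0=u$.

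First present $N$ copies of $uu^\top$. No truncation occurs, and the eigenvalue of $u$ becomes some $s\in[\lambda N,\lambda N+1]$. The coordinate $u^\top e$ is multiplied by at least
$$
\prod_{i=0}^{N-1}\Big(1+\frac1{\gamma+i\lambda}\Big)^{-1}\ge\exp\Big(-\frac1\gamma-\frac{1+\log N}{\lambda}\Big)=cN^{-1/\lambda}.
$$
If $j<k$, apply Lemma 4 and let $\hat v$ be the next active vector. Such a round multiplies the squared active coordinate by at least $cN^{1-2/\lambda}=cN^\theta$.

After the $N$ copies of $uu^\top$ in round $k$, we thus have
$$
N(u^\top e)^2\ge(cN^\theta)^k. \tag{8}
$$
If $k=d$, we stop here. The last $N$ tasks alone give $T\Delta_T\ge(cN^\theta)^k$.

If $k<d$, choose a unit vector $v\in\ker S$ and present $\lfloor T/2\rfloor$ copies of $vv^\top$. The memory is full with eigenvalues larger than $\lambda$, so truncation discards each copy. Both $S$ and $u^\top e$ are unchanged. Now apply Lemma 4 to $u$ and $v$. By (8), the final error satisfies $(v^\top e)^2\ge(cN^\theta)^k$. The copies of $vv^\top$ then give $\Delta_T\ge(v^\top e)^2/3$.

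The construction uses at most $3kN+\lfloor T/2\rfloor\le T$ tasks. Padding with zero tasks completes the proof. ∎

## B Proofs for Linear Consolidation

### B.1 Preliminaries

Call a PSD matrix *$v$-blind* if its kernel is exactly $\mathbb Rv$. For such a matrix $H$, the seminorm $\|e\|_H$ is comparable to the distance from $e$ to $\mathbb Rv$.

**Lemma 5 (Repeating a task).** Let $H$ be a $v$-blind task whose nonzero eigenvalues are at least $h_0$. Consider a step with task $H$ and a penalty satisfying $c_1mI\preceq\Sigma\preceq c_2mI$. With constants depending only on $h_0,c_1,c_2$:

1. $\|e'\|_H\le(1+c/m)^{-1}\|e\|_H$.
2. $\|e'-e\|\le C(\|e\|_H-\|e'\|_H)$.
3. $\langle\Sigma v,e'-e\rangle=0$.

In particular, any number of consecutive such steps starting from $e$ has total path length at most $C\|e\|_H$.

*Proof.* Item 3 follows from (4) and $Hv=0$. Equation (4) also gives
$$
H^{1/2}e=(I+H^{1/2}\Sigma^{-1}H^{1/2})H^{1/2}e'.
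$$
On $v^\perp$, the matrix in parentheses is at least $(1+h_0/(c_2m))I$, which proves item 1. Finally, $\|e-e'\|\le\|e'\|_H/(c_1m)$. Together with item 1, this proves item 2. ∎

**Lemma 6.** Let $d\ge3$ and let $M\ne0$ be symmetric. Suppose $\Phi(xx^\top)\in\operatorname{span}(xx^\top,M)$ for a dense set of $x$. Then $\Phi(G)=aG+\ell(G)M$ for a scalar $a$ and a linear functional $\ell$.

*Proof.* By continuity, $\Phi(xx^\top)\equiv a(x)xx^\top$ modulo $\mathbb RM$ whenever $xx^\top\notin\mathbb RM$.

Fix a nonzero $b\in\operatorname{range}M$ and a vector $x\notin\mathbb Rb$. For $y\notin\operatorname{span}(x,b)$, the matrices $xx^\top$, $yy^\top$, $xy^\top+yx^\top$, and $M$ are linearly independent. Apply $\Phi$ to
$$
(x+y)(x+y)^\top+(x-y)(x-y)^\top=2xx^\top+2yy^\top
$$
and compare coefficients. This gives $a(x+y)=a(x-y)=a(x)=a(y)$. These matrices $yy^\top$ span all symmetric matrices, so the claim follows. ∎

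### B.2 Structure of Lossy Rules

We use the Klein–Nagata theorem (see Samuel, 1964): if $q$ is a nondegenerate quadratic form in $N\ge5$ variables over a field $\mathbb F$ of characteristic other than two, then $\mathbb F[z_1,\dots,z_N]/(q)$ is a unique factorization domain.

**Lemma 7.** Suppose $d\ge3$, $\Phi$ is lossy, $\Phi(I)\succ0$, and $\operatorname{rank}\Phi\ge2$. Then there are a unit vector $v$ and $v$-blind matrices $H_1,H_2$ such that $\Phi(H_1)$ and $\Phi(H_2)$ are positive definite, and $\Phi(H_1)v$ and $\Phi(H_2)v$ are linearly independent.

*Proof.* Fix a nonzero $K\in\ker\Phi$. If $v^\top Kv\ne0$ and $H$ is $v$-blind, then $H+tK\succ0$ for a small $t$ of the appropriate sign. Hence $\Phi(H)=\Phi(H+tK)\succ0$. Suppose, for a contradiction, that the independence claim fails for every such $v$.

**Step 1: a polynomial factorization.** Define
$$
P(x,v)=\Phi(xx^\top)v,\qquad F(v)=\Phi(\|v\|^2I-vv^\top)v.
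$$
When $v^\top Kv\ne0$, we have $F(v)\ne0$. For $x\perp v$, the matrix $xx^\top$ is a limit of $v$-blind matrices, so $P(x,v)$ is parallel to $F(v)$.

By continuity, every polynomial $P_iF_j-P_jF_i$ vanishes on $\{x^\top v=0\}$. Each is therefore divisible by the irreducible polynomial $x^\top v$, as one sees by solving for $v_1$ where $x_1\ne0$.

The ring $R=\mathbb R[x,v]/(x^\top v)$ is a unique factorization domain, since $2d\ge6$. It is graded by the degrees in $x$ and in $v$. Dividing $F$ by the greatest common divisor of its entries gives a vector $f(v)$ with coprime homogeneous entries. These entries remain coprime in $R$, because any divisor of a nonzero entry has degree zero in $x$.

The relations $P_if_j=P_jf_i$ now imply that $P=gf$ for some $g\in R$. We have $P\ne0$ in $R$, since otherwise $F$ would vanish identically. As $P$ is linear in $v$, the degree of $f$ is zero or one.

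**Step 2: the form of $\Phi$.** Suppose $f(v)=Mv$. Then $g=g(x)$ is a nonzero quadratic form, and $\Phi(xx^\top)v=g(x)Mv$ for $v\perp x$. The bilinear form of $M$ is therefore symmetric on $x^\perp$ whenever $g(x)\ne0$. By continuity, it is symmetric on every hyperplane. Since $d\ge3$, the matrix $M$ is symmetric.

Suppose instead that $f$ is constant. For $x\notin\mathbb Rf$, choose $v_0\perp x$ with $f^\top v_0=1$. For $v\perp x$, symmetry gives
$$
g(x,v)=v_0^\top\Phi(xx^\top)v=g(x,v_0)\,f^\top v.
$$
In this case put $M=ff^\top$.

In both cases, for a dense set of $x$, the matrix $\Phi(xx^\top)$ agrees on $x^\perp$ with a multiple of the symmetric matrix $M$. Their difference is then a multiple of $xx^\top$. Lemma 6 gives $\Phi(G)=aG+\ell(G)M$.

**Step 3: positivity.** Since $\operatorname{rank}\Phi\ge2$, we have $a\ne0$. Then $\Phi(K)=0$ forces $K\in\mathbb RM$. So $\Phi(M)=0$ and $\ell(M)=-a\ne0$. Positivity of $\Phi$ gives
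$$
\ell(xx^\top)\,v^\top Mv\ge0\qquad\text{for all }v\perp x.
$$
If $M$ is indefinite, it is indefinite on $x^\perp$ for a nonempty open set of $x$. Then $\ell=0$, a contradiction.

Otherwise, after changing the signs of $M$ and $\ell$ if necessary, $M\succeq0$. The display gives $\ell(xx^\top)\ge0$ for a dense set of $x$, and hence for all $x$. Thus $a=-\ell(M)<0$. Now $aI+\ell(I)M=\Phi(I)\succ0$ forces $M\succ0$. This implies $\Phi(M)\succ0$, contradicting $\Phi(M)=0$. ∎

### B.3 Proof of Theorem 3(a)

**Rank one.** Here $\Sigma_t=\gamma I+s_t\Phi(I)$ with $s_t\ge0$ nondecreasing. The matrices $N_t=\Sigma_t/(1+s_t)$ move monotonically along the segment from $\gamma I$ to $\Phi(I)$. They are uniformly positive definite and have bounded total variation. By (5),
$$
\|e_t\|_{N_t}^2\le(1+C\|N_t-N_{t-1}\|)\,\|e_{t-1}\|^2_{N_{t-1}}.
$$
The product of these factors is bounded, so the rule is stable.

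**Four tasks.** Suppose $\operatorname{rank}\Phi\ge2$. Take $v,H_1,H_2$ from Lemma 7, scaled so that $\operatorname{tr}H_j\le1/2$. Put $f_j=\Phi(H_j)v$, and note that $f_j^\top v>0$. By independence, there is a vector $b$ with
$$
f_1^\top b=0,\qquad f_2^\top b=f_2^\top v.
$$
For small $\varepsilon>0$, define
$$
\tilde v=v+\varepsilon b,\qquad J=I-\frac{\varepsilon b\tilde v^\top}{\|\tilde v\|^2},\qquad \widetilde H_j=J^\top H_jJ.
$$
Since $J\tilde v=v$, the task $\widetilde H_j=H_j+O(\varepsilon)$ is $\tilde v$-blind.

Present the tasks in blocks, cycling through $H_1,\widetilde H_1,\widetilde H_2,H_2$. Block $i$ has length $L^i$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, $L$, or $i$.

All four images under $\Phi$ are uniformly positive definite, so Lemma 5 applies with $m=t+1$. The sum of $1/(t+1)$ over any block is at least $\log(L/2)$. We may therefore fix an integer $L\ge1/\varepsilon$ so large that every block multiplies the seminorm of its own task by at most $\varepsilon^2$.

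**One cycle.** Suppose a cycle starts at $e=xv+r$, where $x>0$, $r\perp v$, and $\|r\|\le\varepsilon^2x$. This holds initially if $e_0=v$.

1. The $H_1$ block moves the error by $O(\varepsilon^2x)$.
2. The $\widetilde H_1$ block has path length $O(\varepsilon x)$. During this block, all but an $O(1/L)$ fraction of past tasks are $H_1$ or $\widetilde H_1$. Hence $\Sigma_t\tilde v/t=f_1+O(\varepsilon)$. By Lemma 5(3), $f_1^\top e$ changes by only $O(\varepsilon^2x)$. The block ends within $O(\varepsilon^3x)$ of $\mathbb R\tilde v$. Since $f_1^\top\tilde v=f_1^\top v$, it ends at $(1+O(\varepsilon^2))x\tilde v+O(\varepsilon^3x)$.
3. The $\widetilde H_2$ block moves the error by $O(\varepsilon^3x)$.
4. As in step 2, the $H_2$ block changes $f_2^\top e$ by $O(\varepsilon^2x)$ and ends within $O(\varepsilon^3x)$ of $\mathbb Rv$.

Because $f_2^\top\tilde v=(1+\varepsilon)f_2^\top v$, the cycle ends at $x'v+r'$ with $r'\perp v$ and
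$$
x'=(1+\varepsilon+O(\varepsilon^2))x,\qquad \|r'\|=O(\varepsilon^3x).
$$
For small $\varepsilon$, the starting condition holds again and $x'\ge(1+\varepsilon/2)x$. Also $\|e\|\ge x/2$ throughout the cycle.

**The risk.** Suppose exactly $j\ge1$ cycles are complete at time $T$. Then $\|e_T\|\ge(1+\varepsilon/2)^j/2$ and $T\le2L^{4j+4}$. So $\|e_T\|$ grows at least like a positive power of $T$.

Each of $H_1$ and $\widetilde H_1$ makes up at least a fraction $L^{-7}/2$ of the first $T$ tasks. Their kernels differ, so $H_1+\widetilde H_1\succ0$. Hence $\Delta_T\ge c\|e_T\|^2$ with $c$ independent of $T$. ∎

### B.4 Proof of Theorem 3(b)

Since $\beta<1$, all penalties satisfy $\gamma I\preceq\Sigma_t\preceq CI$. Lemma 5 therefore applies with $m=1$. When a task $H$ is repeated, the penalty converges geometrically to
$$
\Sigma_*=\gamma I+\frac{\Phi(H)}{1-\beta}.
$$

**The common task.** We claim that there are a unit vector $v$, a $v$-blind $H$ with $\operatorname{tr}H<1$, and a symmetric $K$ with $Kv=0$, such that
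$$
g:=\Phi(K)v\quad\text{is not a multiple of}\quad f:=\Sigma_*v.
$$
Otherwise, letting $H\to0$ shows that every $v\perp x$ is an eigenvector of $\Phi(xx^\top)$. Then $\Phi(xx^\top)\in\operatorname{span}(xx^\top,I)$, and Lemma 6 contradicts the hypothesis.

Let $Q(\Sigma)$ be the limiting transition matrix for infinitely many copies of $H$, started from the penalty $\Sigma$. By Lemma 5, the limit exists and is approached geometrically, uniformly in $\Sigma$. Hence $Q$ is continuous. It satisfies $Q(\Sigma)v=v$ and has range $\mathbb Rv$.

**The rare task.** The matrix $M=(\Sigma_*+H)^{-1}\Sigma_*$ preserves $f^\perp$, and its eigenvalues there lie in $(0,1)$. Thus $D=(M-I)(I-\beta M)^{-1}$ is invertible on $f^\perp$. Choose $\zeta\in f^\perp$ with $g^\top D\zeta\ne0$.

Let $\zeta_s$ be the error after $s$ copies of $H$, started from the error $\zeta$ and the penalty $\Sigma_*+\eta\Phi(K)$. The penalty at that time is $\Sigma_*+\eta\beta^s\Phi(K)$. By Lemma 5(3) and dominated convergence, as $\eta\to0$,
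$$
f^\top Q(\Sigma_*+\eta\Phi(K))\zeta=-\eta\sum_{s\ge0}\beta^s g^\top(\zeta_{s+1}-\zeta_s)=-\eta\,\big(g^\top D\zeta+o(1)\big). \tag{9}
$$

Put $H_\eta=H+\eta K$. For small $\eta$, this is a $v$-blind task whose seminorm is within a factor $1+O(\eta)$ of $\|\cdot\|_H$. By Lemma 5(1), a step with $H_\eta$ then also contracts $\|\cdot\|_H$ by a fixed factor. Fix such an $\eta>0$ for which (9) is nonzero and $\operatorname{tr}H_\eta<1$.

Since $v^\top(\Sigma_*+H_\eta)\zeta=f^\top\zeta=0$, there is a nonzero $b\perp v$ with $H_\eta b=(\Sigma_*+H_\eta)\zeta$. Define
$$
\widetilde H=(I-\varepsilon vb^\top)H_\eta(I-\varepsilon bv^\top).
$$
This task is $(v+\varepsilon b)$-blind, and $\widetilde Hv=-\varepsilon H_\eta b+O(\varepsilon^2)$.

Start from the error $v$ and the penalty $\Sigma_*$. One step with $\widetilde H$ gives the error $v+\varepsilon\zeta+O(\varepsilon^2)$ and the penalty $\Sigma_*+\eta\Phi(K)+O(\varepsilon)$. Infinitely many copies of $H$ then lead to
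$$
v+\varepsilon Q(\Sigma_*+\eta\Phi(K))\zeta+o(\varepsilon)=:\chi v.
$$
By (9), $\chi>1$ for all small $\varepsilon$ of one sign.

**Control along every order.** Write $x=v^\top e$ and $y=\|e\|_H$. The one-step transition matrices of $\widetilde H$ and $H_\eta$ differ by $O(\varepsilon)$. So whenever $\|e\|\le2x$, a step with either $H$ or $\widetilde H$ satisfies
$$
y'\le(1-c)y+C|\varepsilon|x,\qquad |x'-x|\le C(y+|\varepsilon|x).
$$
For small $|\varepsilon|$, the cone $\{x>0,\ y\le(2C/c)|\varepsilon|x\}$ is therefore invariant. It contains $e_0=v$.

Call one copy of $\widetilde H$, together with the copies of $H$ that immediately follow it, a *run*. By Lemma 5(2), a run moves the error by $O(|\varepsilon|x)$. Fix $\varepsilon$ so that $\chi>1$ and $x$ never falls below half its starting value within a run.

**Random order.** Draw $\widetilde H$ with probability $p$, and $H$ otherwise. Call a run *good* if both it and the preceding run contain at least $L$ copies of $H$.

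As $L\to\infty$, the state $(e/x,\Sigma)$ at the start of a good run converges uniformly to $(v,\Sigma_*)$. By continuity of $Q$ and uniform convergence to it, we can fix $L$ so that every good run multiplies $x$ by at least $\sqrt\chi$.

The run lengths are i.i.d., and a run has fewer than $L$ copies of $H$ with probability at most $Lp$. By the strong law of large numbers, the upper limiting fraction of runs that are not good is almost surely at most $2Lp$. Choose $p>0$ so small that
$$
(1-2Lp)\log\sqrt\chi>2Lp\log2.
$$
There are $(p+o(1))T$ runs by time $T$, so $v^\top e_T$ grows exponentially almost surely. Finally,
$$
\frac1T\sum_{t\le T}G_t\to(1-p)H+p\widetilde H\succ0
$$
almost surely. Hence $\Delta_T$ grows exponentially as well. ∎
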